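# Learning Quantile-Smooth Causal Additive Models from Pairs of Variables at the Minimax Exponent, under Bounded Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a causal additive model on $p$ variables when the graph is unknown, the errors are confounded, and the variables may be observed only two at a time. Each variable has a bounded number of parents, and each mechanism is a Hölder function, of order $s>1$, of the quantile of its parent. Each error is a bounded hidden term, arbitrarily dependent across variables, plus independent noise. The noise is Gaussian with unknown variance in a fixed range or, more generally, has a polynomial log-density of known degree.

Given $n$ observations of each pair, with $N=n/\log p$ large, we estimate all mechanisms in $O(p^2n^2)$ operations with sup-norm error

$$
N^{-\frac{s}{2s+1}+C\frac{\log\log\log N}{\log\log N}} .
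$$

No faithfulness, separation or minimum-signal condition is needed, and with high probability no false edge is reported. For Gaussian noise we prove a lower bound of the same form, with a smaller positive constant in place of $C$. It holds for complete observations and a known causal order. The minimax exponent is therefore that of univariate regression, and the second-order term is unavoidable. The main tool is a family of functions of each variable that act as instruments for that same variable.

## 1 Introduction

A causal graph is usually estimated in order to learn how one variable responds when another is changed. A guarantee for this task should hold whether or not the edges are strong enough to detect. It should also allow for unmeasured common causes, and for studies that record only some of the variables together.

Causal additive models (CAMs) are a natural setting for these questions. With nonlinear mechanisms and independent Gaussian errors, their directed acyclic graph (DAG) is identifiable (Peters et al., 2014). It can be estimated by maximum likelihood when wrong orderings are separated from correct ones (Bühlmann et al., 2014). Zhang et al. (2025) solve a penalized version of this problem to certified accuracy by mixed-integer programming. Their consistency theorem assumes no confounding, a sparse super-structure, compatibility, separation, and a minimum-signal condition that forces $n\gg p\log p$. Polynomial-time alternatives use conditions on residual variances (Gao et al., 2020) or derivatives of the joint density (Rolland et al., 2022). They also assume independent errors.

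Less is known under hidden confounding. Maeda and Shimizu (2021) and Pham et al. (2025) identify parts of the graph of a CAM. Li et al. (2024) treat jointly Gaussian errors, and Agrawal et al. (2023) treat confounders that affect many variables. Learning from overlapping sets of variables is studied by Tsamardinos et al. (2012) and Janzing et al. (2023). Pairwise statistics suffice for causal additive trees (Jakobsen et al., 2022) and for ordering heavy-tailed linear models (Gnecco et al., 2021).

Uniform guarantees are a further difficulty. Robins et al. (2003) show that faithfulness alone does not give uniformly consistent causal inference. Positive results use quantitative versions of faithfulness (Spirtes and Zhang, 2014; Wang and Spirtes, 2021). Zhao (2026) studies how weak edges affect the length of honest intervals.

Two features of Zhang et al. (2025) suggest a different approach. First, their likelihood depends on the data through a Gram matrix, each entry of which involves at most two variables (their Appendix B). Second, the basis they exhibit to satisfy their assumptions is $\cos(\pi i\,\Phi_k(\cdot))$, $i\ge1$, where $\Phi_k$ is the distribution function of the parent (their Appendix D.1). Mechanisms in this class become flat as quickly as the parent's tail probability decays. The following example shows why this matters.

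**Example 1.** Let $X=U_1+Z_1$ and $Y=f(X)+U_2+Z_2$. Here $(U_1,U_2)$ is an arbitrary bounded hidden pair, and $Z_1,Z_2$ are independent standard Gaussians. Suppose that $\mathbb E\psi(m+Z_1)$ is almost zero for every $m$ in the range of $U_1$. Then $\psi(X)$ is almost uncorrelated with the confounder, so $\mathbb E[\psi(X)Y]\approx\mathbb E[\psi(X)f(X)]$.

Such a $\psi$ can be formed by taking a narrow window around a point $x$ and subtracting a correction supported in the right tail. If $f$ is flat there, this moment measures $f(x)-f(\infty)$. We show that the correction inflates the variance by only a factor $n^{o(1)}$.

### 1.1 Our contributions

Our results concern mechanisms that are $s$-Hölder on the quantile scale, with $s>1$. The errors consist of a bounded hidden term and independent noise with a polynomial log-density. This class contains the Gaussian cosine-basis model of Zhang et al. (2025).

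First, for bounded in-degree, we estimate every mechanism at rate $(\log p/n)^{s/(2s+1)-o(1)}$, uniformly over the class (Theorem 3). The exponent is that of a single unconfounded regression with a known covariate (Stone, 1982). It is unaffected by the unknown graph, the confounding, and the restriction to pairs. The estimator needs only sorting and linear systems. As far as we know, no uniform rate was previously available for CAMs under confounding of unrestricted form, even with complete data.

Second, for Gaussian noise we determine the order of the $o(1)$ term. It is $\log\log\log N/\log\log N$, where $N=n/\log p$. The lower bound applies to complete observations with a known order (Theorem 4).

Third, the first stage of the estimator makes no false ancestral claims with high probability, for any in-degree. It finds all ancestors when every edge exceeds a threshold of the same form as the rate (Theorem 5).

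The closest antecedent of our construction is the noise-induced randomization of Eckles et al. (2025). They use a known noise law to build weights that balance a latent variable in a regression discontinuity design. Here there is no known cutoff, the noise law is unknown, and the target is a system of functions on an unknown graph. Related ideas are functional differencing (Bonhomme, 2012), identification at infinity (Chamberlain, 1986; Heckman, 1990), and polynomial extrapolation of entire functions (Batenkov et al., 2019).

Section 2 describes the model, and Sections 3 and 4 construct the estimator. Section 5 states the guarantees, Section 6 gives two extensions, and Section 7 discusses limitations. The main proofs are in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the sup norm of a function or vector, and $\mathrm{Lip}(g)$ for the Lipschitz constant of $g$. Fix $s>1$ and let $r=\lceil s\rceil$. For $g:[0,1]\to\mathbb R$, set

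$$
\|g\|_{(s)}=\max_{0\le i<r}\|g^{(i)}\|+\sup_{u\ne v}\frac{|g^{(r-1)}(u)-g^{(r-1)}(v)|}{|u-v|^{s-r+1}} .
$$

Throughout, $p\ge2$ and

$$
N=\frac n{\log p},\qquad h=N^{-1/(2s+1)},\qquad \ell=\log\frac1h,\qquad \Gamma=N^{\log\log\log N/\log\log N}.
$$

Limits are taken as $N\to\infty$, uniformly in $p$ and in the model. Constants may depend on $s$ and on the parameters $q,B,K$ below. We repeatedly use

$$
\log\Gamma\sim(2s+1)\frac{\ell\log\log\ell}{\log\ell},\qquad \Gamma=h^{-o(1)},\qquad e^{O(\ell/\log\ell)}=\Gamma^{o(1)}. \tag{1}
$$

## 2 Problem setup

### 2.1 Model

Let $\mathcal G^\star$ be a DAG on $\{1,\dots,p\}$ with edge set $E^\star$. The variables satisfy

$$
X_j=\sum_{k\in\mathrm{pa}(j)}f_{kj}(X_k)+U_j+Z_j , \tag{2}
$$

and we put $f_{kj}=0$ for $(k,j)\notin E^\star$. Fix $B\ge2$ and an even integer $q\ge2$.

**Assumption 1 (errors).** The vector $U$ has an arbitrary law on $[-B,B]^p$. The variables $Z_1,\dots,Z_p$ are independent of each other and of $U$. Each $Z_j$ has density $e^{-H_j}$, where $H_j$ is a polynomial of degree $q$. Its coefficients lie in $[-B,B]$, and its leading coefficient is at least $1/B$.

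Neither the law of $U$ nor the polynomials are known. The case $q=2$ is Gaussian noise with unequal variances. Larger $q$ permits skewed and multimodal noise.

### 2.2 The function class

Let $\Phi_k$ be the distribution function of $X_k$.

**Assumption 2 (smoothness on the quantile scale).** We have $f_{kj}=g_{kj}\circ\Phi_k$, where $g_{kj}(1)=0$ and $\sum_k\|g_{kj}\|_{(s)}\le B$ for every $j$.

The condition $g_{kj}(1)=0$ is a normalization, since constants can be moved into $U_j$. Because $\|\cos(\pi i\,\cdot)\|_{(s)}=O(i^s)$, the class contains the cosine expansions with $\sum_i|\beta_i|i^s$ bounded. Every smooth function that is constant on each side of a bounded interval also has this form.

Write $m_j=X_j-Z_j$. Then $|m_j|\le2B$. By acyclicity, $m_j$ and all non-descendants of $j$ are functions of $(U,Z_{-j})$.

### 2.3 Pairwise observations

For each pair $\{j,k\}$ we have $n$ independent copies of $(X_j,X_k)$. For each $j$ we also have a preliminary sample of $n$ independent copies of $X_j$, with empirical distribution function $\widehat\Phi_j$. The collection of preliminary samples is independent of the collection of pair samples.

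No other independence is required. Each pair may come from a separate study of the same population, or all samples may be extracted from $2n$ complete observations. Expectations involving $\widehat\Phi_j$ are conditional on the preliminary samples.

## 3 Instruments from a Single Variable

### 3.1 Construction

Set

$$
d=\left\lceil\frac{2q^2(s+2)\ell}{\log\ell}\right\rceil,\qquad \theta=\frac1{\log\ell},\qquad \Lambda=\Gamma^{2q^2}.
$$

Let $P_0,\dots,P_d$ be the orthonormal Legendre polynomials on $[1,1+\theta]$. Let $t_j=\inf\{x:\widehat\Phi_j(x)\ge1-h\}$. For $u\in[0,1]$, let $\tilde u$ be the nearest point of $[2h,1-2h]$, and define

$$
\begin{aligned}
\kappa_{j,u}(y)&=h^{-1}\,\mathbf 1\{|\widehat\Phi_j(t_jy)-\tilde u|\le h/2\},\\
\chi_{j,u}(y)&=\mathbf 1\{1\le y\le1+\theta\}\,e^{\ell y^q}\sum_{i=0}^dP_i(y)\int\kappa_{j,u}(v)P_i(v)e^{-\ell v^q}dv,\\
\psi_{j,u}(x)&=(\kappa_{j,u}-\chi_{j,u})(x/t_j).
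\end{aligned}\tag{3}
$$

The function $\kappa_{j,u}$ is the window of Example 1, and $\chi_{j,u}$ is the tail correction.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, $N$ is sufficiently large, and $\|\widehat\Phi_j-\Phi_j\|\le h/4$. Then for every $u\in[0,1]$:*

1. *$\|\psi_{j,u}\|\le\Lambda/(6h)$ and $\mathbb P(\psi_{j,u}(X_j)\ne0)\le3h$.*
2. *$|\mathbb E[\psi_{j,u}(X_j)W]|\le h^{s+1}\mathbb E|W|$ for every integrable function $W$ of $(U,Z_{-j})$.*
3. *There is $w\in[1/2,3/2]$ such that, for every Lipschitz $g$ with $g(1)=0$,*
$$
\big|\mathbb E[\psi_{j,u}(X_j)\,g(\widehat\Phi_j(X_j))]-w\,g(u)\big|\le\Lambda h\,\mathrm{Lip}(g).
$$

The proof is in Appendix A. Part 2 applies to the error $U_c+Z_c$ of every equation $c\ne j$, even when $j$ is a descendant of $c$. The instruments are therefore approximately valid without any knowledge of the graph.

### 3.2 Linear estimating equations

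Let $M=\lfloor1/(\Lambda^2h)\rfloor$. Let $\mathcal S$ be the space of continuous functions on $[0,1]$ that vanish at $1$ and are polynomials of degree at most $r$ on each of $M$ equal subintervals. Such a function is parametrized by its values on $\mathcal U=\{i/(rM):0\le i<rM\}$.

For $u\in\mathcal U$, $v\in[0,1]$ and $g\in\mathcal S$, define

$$
\begin{aligned}
b_{jk}(u)&=\mathbb E[\psi_{j,u}(X_j)X_k],\\
D_{jk}(u,v)&=\mathbb E[\psi_{j,u}(X_j)\mathbf 1\{\widehat\Phi_k(X_k)\le v\}],\\
(T_{jk}g)(u)&=\mathbb E[\psi_{j,u}(X_j)\,g(\widehat\Phi_k(X_k))]=-\int_0^1g'(v)D_{jk}(u,v)\,dv .
\end{aligned}\tag{4}
$$

Hats denote the corresponding averages over the sample for $\{j,k\}$. For $k=j$, use any one pair sample containing $j$. The integral identity also holds with hats.

For a candidate family $\gamma=(\gamma_k)_{k\ne c}$ in $\mathcal S$, representing the mechanisms into node $c$, the residual at $j\ne c$ is

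$$
R_{jc}(\gamma)=\widehat b_{jc}-\sum_{k\ne c}\widehat T_{jk}\gamma_k .
$$

We seek a sparse $\gamma$ with small residuals. These problems are separate for different $c$, and they carry no acyclicity constraint.

## 4 Computation

By Lemma 1, the block matrix $(T_{jk})$ is nearly triangular in a causal order. The algorithm finds such an order and applies thresholded back-substitution. Given an in-degree bound $K\ge1$, set

$$
\varepsilon=\Lambda^2h^s,\qquad \delta=\Lambda^{2s+2}h^s,\qquad A=\Lambda^{2K+2},\qquad \Delta=\Lambda^{4K+3}A^{2K+1}\delta .
$$

**Algorithm 1.**

1. For $j\ne k$, draw an arrow $j\Rightarrow k$ if $\max(\|\widehat D_{jk}\|,\|\widehat b_{jk}\|)>2\varepsilon$. Choose a total order $\prec$ in which $j\Rightarrow k$ implies $j\prec k$.
2. For each node $c$ and each $i\in\{0,\dots,K\}$, perform the following sweep. Start at $\gamma=0$ and visit the nodes $j\ne c$ in decreasing order. If $\|R_{jc}(\gamma)\|>\delta A^{2i+1}$, select $j$ and set $\gamma_j=\widehat T_{jj}^{-1}R_{jc}(\gamma)$. Abandon the sweep if more than $K$ nodes are selected.
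3. For each $c$, take the completed sweep with the smallest final value of $\max_{j\ne c}\|R_{jc}(\gamma)\|$. Put $\widehat f_{kc}=\gamma_k\circ\widehat\Phi_k$ if this function has norm above $\Delta/2$, and $\widehat f_{kc}=0$ otherwise.

Let $\widehat E=\{(k,c):\widehat f_{kc}\ne0\}$. If a step is undefined, the algorithm returns zero functions. Its only tuning inputs are $s$, $q$ and $K$.

**Proposition 2.** *For fixed $s,q,K$, Algorithm 1 uses $O(p^2n^2)$ operations, counting evaluations of elementary and incomplete gamma functions as single operations.*

*Proof.* We have $|\mathcal U|=O(n^{1/3})$ and $d=O(\log n)$. The integrals in (3) are combinations of incomplete gamma functions. For each pair, sorting and cumulative sums give $\widehat D_{jk}$ in $O(n^2)$ operations. Forming $\widehat b_{jk}$ and $\widehat T_{jk}$, and inverting $\widehat T_{jj}$, cost no more. Topological sorting costs $O(p^2)$. Steps 2 and 3 use $O(K^2p^2)$ matrix–vector products of dimension $|\mathcal U|$. ∎

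## 5 Statistical Guarantees

### 5.1 Setup and assumptions

**Assumption 3 (in-degree).** Every node has at most $K$ parents.

Let $\mathcal M_p(s,q,B,K)$ be the class of models satisfying Assumptions 1–3. Out-degrees and path lengths are unrestricted. Edges may be arbitrarily weak, and effects along different paths may cancel.

### 5.2 Estimation and graph recovery results

**Theorem 3.** *There is $N_0=N_0(s,q,B,K)$ with the following property. If $N\ge N_0$, then for every model in $\mathcal M_p(s,q,B,K)$, with probability at least $1-1/(pN)$:*

1. *All mechanisms are estimated simultaneously:*
$$
\max_{k\ne j}\|\widehat f_{kj}-f_{kj}\|\le\Delta=N^{-s/(2s+1)}\,\Gamma^{C},
$$
*where $C$ depends only on $s,q,K$.*
2. *$\widehat E\subseteq E^\star$, and $\widehat E$ contains every edge with $\|f_{kj}\|>\Delta$.*

The proof is in Appendix C. The bands $\widehat f_{kj}\pm\Delta$ thus have simultaneous coverage, uniformly over the class. If every edge has norm at least $\beta$, then as $\beta\to0$ the graph is recovered from $\beta^{-2-1/s-o(1)}\log p$ observations per pair.

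The next result shows that a positive power of $\Gamma$ is necessary.

**Theorem 4.** *There are $c>0$ and $N_0$, depending only on $s$, such that the following holds for $p\ge4$, $B\ge2$, $K\ge1$ and $N\ge N_0$. For every estimator $\widetilde f$ based on $2n$ complete observations, some model in $\mathcal M_p(s,2,B,K)$ satisfies*

$$
\mathbb P\Big(\max_{k\ne j}\|\widetilde f_{kj}-f_{kj}\|\ge N^{-s/(2s+1)}\,\Gamma^{c}\Big)\ge\frac12 .
$$

*The model can be chosen with causal order $1,\dots,p$ and standard Gaussian $Z_j$.*

The proof is in Appendix D. For Gaussian noise, Theorems 3 and 4 show that the logarithm of the minimax error from complete data is

$$
-\frac{s}{2s+1}\log N+\Theta\!\left(\frac{\log N\,\log\log\log N}{\log\log N}\right).
$$

This is attained in polynomial time from pairwise statistics.

Step 1 of the algorithm has its own guarantee, which needs no bound on the in-degree.

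**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $N\ge N_0(s,q,B)$. With probability at least $1-1/(pN)$:*

1. *If $j\Rightarrow k$, then $j$ is an ancestor of $k$.*
2. *If every edge has $\|f_{kj}\|>3\Lambda\delta$, then the transitive closure of $\Rightarrow$ is the ancestor relation of $\mathcal G^\star$.*

The proof is in Appendix E.

## 6 Extensions: Counterfactuals and Missing Entries

Consider a unit with observed values $x\in\mathbb R^p$. Under the intervention $X_i:=x^\circ$, its counterfactual values satisfy

$$
x_i'=x^\circ,\qquad x_j'=x_j+\sum_k\{f_{kj}(x_k')-f_{kj}(x_k)\}\quad(j\ne i).
$$

Let $\widehat x'$ solve the same equations with $\widehat f$ in place of $f$. Define $W_j=1+\sum_{k\in\mathrm{pa}(j)}\mathrm{Lip}(f_{kj})W_k$.

**Corollary 6.** *Under the assumptions and on the event of Theorem 3, $|\widehat x_j'-x_j'|\le2K\Delta W_j$ for all $x,x^\circ,i,j$.*

*Proof.* The estimated equations have a unique solution because $\widehat E\subseteq E^\star$. The errors $e_j=|\widehat x_j'-x_j'|$ satisfy $e_j\le\sum_{k\in\mathrm{pa}(j)}\{2\Delta+\mathrm{Lip}(f_{kj})e_k\}$. Induct along a causal order. ∎

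Next, suppose there are $2m$ units, and each entry is observed independently with probability $\varrho$, independently of the values. Split the units into two halves. By Chernoff's bound, every pair is observed at least $m\varrho^2/2$ times in each half, except with probability at most $p^2e^{-m\varrho^2/8}$. Conditionally on such a pattern, Theorem 3 applies with $n=\lfloor m\varrho^2/2\rfloor$. The power of $\varrho$ is two for every fixed in-degree.

## 7 Discussion

For quantile-smooth CAMs with bounded in-degree and errors as in Assumption 1, causal mechanisms can be estimated from pairs of variables with the exponent of ordinary regression.

The tail assumptions are substantive. Linear functions, $\sin$ and $\tanh$ do not satisfy Assumption 2, and unbounded confounders do not satisfy Assumption 1. Our class covers the explicit basis of Zhang et al. (2025), but not every basis that their general assumption permits.

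The threshold $N_0$ is very large, and the second-order exponent decays slowly. We therefore make no claim about performance at practical sample sizes. Theorem 4 shows that the slow decay belongs to the problem, although the constants $c$ and $C$ do not match. Determining the exact constant, adapting to unknown $s$, and allowing interactions among parents remain open.

## Appendix A. Proof of Lemma 1

We drop the indices $j,u$.

**Step I: the scale $t$.** Let $a$ be the leading coefficient of $H$. For $|m|\le2B$, the polynomial $H(x-m)-ax^q$ has degree below $q$ and bounded coefficients. The density $\pi$ of $X$ therefore satisfies

$$
\pi(x)=e^{-ax^q+O(1+|x|^{q-1})},\qquad \mathbb P(\pm X>x)=e^{-ax^q+O(1+x^{q-1})}\quad(x\ge0). \tag{5}
$$

For the lower bound on the tail, integrate over $[x,x+1]$. For the upper bound, note that $ax^q-Cx^{q-1}$ has derivative at least one for large $x$.

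Since $\|\widehat\Phi-\Phi\|\le h/4$, we have $\mathbb P(X\ge t)\in[3h/4,5h/4]$. By (5), $t>0$ and $at^q=\ell+O(\ell^{1-1/q})$.

The window $\{x:\kappa(x/t)\ne0\}$ has probability in $[h/2,3h/2]$ and lies in $\{h\le\Phi\le1-h\}$. By (5) again, $\kappa$ is supported in $[-2,2]$.

Uniformly in $|m|\le2B$, we can now write

$$
e^{-H(ty-m)}=e^{-\ell y^q}e^{S_m(y)}, \tag{6}
$$

where $S_m$ is a polynomial of degree at most $q$ with coefficients $O(\ell^{1-1/q})$.

**Step II: size.** By (6), $e^{-\ell y^q}\le\Gamma^{o(1)}t\,\pi(ty)$ on $[-2,2]$. Hence $\int\kappa(y)e^{-\ell y^q}dy\le\Gamma^{o(1)}$.

The standard Legendre polynomial of degree $i$ is bounded by $1$ on $[-1,1]$, and by $(2|z|)^i$ at real $z$ outside that interval. Thus, for $i\le d$,

$$
\sup_{[1,1+\theta]}|P_i|\le\sqrt{\frac{2d+1}\theta},\qquad \sup_{[-2,2]}|P_i|\le\sqrt{\frac{2d+1}\theta}\Big(\frac{14}\theta\Big)^d .
$$

Also $e^{\ell(1+\theta)^q}=h^{-1}\Gamma^{o(1)}$. Substituting in (3) and using (1) gives

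$$
\|\chi\|\le h^{-1}\Gamma^{\,2q^2(s+2)/(2s+1)+o(1)} .
$$

As $s>1$, it follows that $\|\kappa\|+\|\chi\|\le\Lambda/(6h)$ for large $N$. The two supports have total probability at most $3h/2+5h/4<3h$. This proves part 1.

**Step III: orthogonality.** By construction,

$$
\int(\kappa-\chi)(y)P(y)e^{-\ell y^q}dy=0\qquad\text{whenever }\deg P\le d. \tag{7}
$$

On the complex disc of radius $\rho=\ell^{1/(2q^2)}$, we have $|S_m|=O(\ell^{1-1/(2q)})=o(\ell)$. By Cauchy's estimates, the Taylor polynomial of $e^{S_m}$ of degree $d$ has error on $[-2,2]$ at most

$$
e^{o(\ell)}\sum_{i>d}(2/\rho)^i\le h^{s+2-o(1)} .
$$

Step II gives $t\int|\kappa-\chi|e^{-\ell y^q}dy\le h^{-o(1)}$, since $e^{-\ell y^q}\le h$ on the support of $\chi$. Together with (6) and (7), this yields

$$
\sup_{|m|\le2B}\Big|\int\psi(x)e^{-H(x-m)}dx\Big|\le h^{s+1}.
$$

Conditioning on $(U,Z_{-j})$ proves part 2.

**Step IV: the signal.** Take $w=\mathbb E\kappa(X/t)\in[1/2,3/2]$. On the window, $|\widehat\Phi-u|\le3h$. On the support of the correction, $\widehat\Phi\ge1-h$, so $|g\circ\widehat\Phi|\le h\,\mathrm{Lip}(g)$. The error in part 3 is therefore at most $(9/2+\Lambda/4)h\,\mathrm{Lip}(g)\le\Lambda h\,\mathrm{Lip}(g)$. ∎

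## Appendix B. Preliminary results

This appendix uses only Assumptions 1 and 2, and takes $N$ sufficiently large.

### B.1 Events that hold with high probability

Let $\mathcal T_0$ be the event that $\max_j\|\widehat\Phi_j-\Phi_j\|\le h^s/4$. Let $\mathcal T_1$ be the event that, for all $j,k$,

$$
\|\widehat D_{jk}-D_{jk}\|\le\varepsilon,\qquad\|\widehat b_{jk}-b_{jk}\|\le\varepsilon,
$$

and that every pair-sample average of $|\psi_{j,u}(X_j)|$, $u\in\mathcal U$, is at most $\Lambda$.

**Lemma 7.** $\mathbb P(\mathcal T_0\cap\mathcal T_1)\ge1-1/(pN)$.

*Proof.* Since $nh^{2s}=(\log p)/h$, the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$
\mathbb P(\mathcal T_0^c)\le2p\,e^{-nh^{2s}/8}=2p^{1-1/(8h)}\le\frac1{2pN}.
$$

Condition on preliminary samples in $\mathcal T_0$. Each statistic in $\mathcal T_1$ is an average of $Y=\psi_{j,u}(X_j)W$, where $W$ is an indicator, a sign, or $X_k$. Because $\widehat\Phi_k$ takes at most $n+1$ values, there are $O(p^2n^2)$ such statistics.

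By (5), $\mathbb P(|W|>x)\le Ce^{-x}$. Moreover,

$$
\min(3h,Ce^{-x})\le(3h)^{1-1/\ell}(Ce^{-x})^{1/\ell}\le C'he^{-x/\ell}.
$$

Lemma 1(1) thus gives $\mathbb E|Y|^i\le C'h\,i!\,(\Lambda\ell/h)^i$ for $i\ge2$. By Bernstein's inequality, each average deviates from its mean by at most

$$
C\Lambda\ell\left(\sqrt{\frac{x}{nh}}+\frac{x}{nh}\right)
$$

with probability at least $1-2e^{-x}$.

Take $x=C''\ell\log p$, with $C''$ large enough that the total failure probability is at most $1/(2pN)$. Then $x/(nh)=O(\ell h^{2s})$, and the deviation is $O(\Lambda\ell^{3/2}h^s)\le\varepsilon$. Finally, $\mathbb E|\psi_{j,u}(X_j)|\le\Lambda/2$ and $\varepsilon\le\Lambda/2$. ∎

### B.2 Lemmas for the main results

Let $L_r$ be the Lebesgue constant of polynomial interpolation at $r+1$ equally spaced points. Its definition and Markov's polynomial inequality give, for $g\in\mathcal S$,

$$
\|g\|\le L_r\max_{u\in\mathcal U}|g(u)|,\qquad \mathrm{Lip}(g)\le2r^2M\|g\|. \tag{8}
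$$

Let $\bar g_{kc}\in\mathcal S$ interpolate $g_{kc}$ on $\mathcal U$, and write $\bar g_c=(\bar g_{kc})_{k\ne c}$. Then

$$
\|\bar g_{kc}-g_{kc}\|\le CM^{-s}\|g_{kc}\|_{(s)},\qquad \mathrm{Lip}(\bar g_{kc})\le C\|g_{kc}\|_{(s)}. \tag{9}
$$

The first bound follows by comparison with a Taylor polynomial on each subinterval. For the second, subtract the value at the left endpoint and apply Markov's inequality.

**Lemma 8.** *On $\mathcal T_0\cap\mathcal T_1$, the following hold for all $g\in\mathcal S$.*

1. *$\|\widehat T_{jk}g\|\le\Lambda\|g\|$ and $\|g\|\le\Lambda\|\widehat T_{jj}g\|$. In particular, $\widehat T_{jj}$ is invertible.*
2. *If $j\Rightarrow k$, then $k$ is a descendant of $j$.*
3. *If $j\ne k$ and $j\not\Rightarrow k$, then $\|\widehat T_{jk}g\|\le2\varepsilon\,\mathrm{Lip}(g)\le4r^2h^{s-1}\|g\|$.*
4. *For every $c$, each of the following is at most $\delta$:*
$$
\sum_k\|\bar g_{kc}\circ\widehat\Phi_k-f_{kc}\|,\qquad 2\varepsilon\Big(1+\sum_k\mathrm{Lip}(\bar g_{kc})\Big),\qquad \max_{j\ne c}\|R_{jc}(\bar g_c)\|.
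$$

*Proof.* The first bound in part 1 follows from the definition of $\mathcal T_1$. By (4),

$$
\|(\widehat T_{jk}-T_{jk})g\|\le\varepsilon\,\mathrm{Lip}(g). \tag{10}
$$

Lemma 1(3), (8) and (10) give

$$
\|\widehat T_{jj}g\|\ge\Big\{\frac1{2L_r}-2r^2M(\Lambda h+\varepsilon)\Big\}\|g\|.
$$

Here $M\Lambda h\le1/\Lambda$ and $M\varepsilon\le h^{s-1}$. Both tend to zero, which proves part 1.

If $k\ne j$ is not a descendant of $j$, Lemma 1(2) bounds $\|D_{jk}\|$ and $\|b_{jk}\|$ by $Ch^{s+1}\le\varepsilon$. No arrow is then drawn, which proves part 2. Part 3 follows from (4), (8) and the definition of the arrows.

For part 4, (9) and $\mathcal T_0$ bound the first quantity by $C\Lambda^{2s}h^s$ and the second by $C\varepsilon$. By (2),

$$
\Big(b_{jc}-\sum_kT_{jk}\bar g_{kc}\Big)(u)
=\mathbb E[\psi_{j,u}(X_j)(U_c+Z_c)]
+\sum_k\mathbb E\big[\psi_{j,u}(X_j)(f_{kc}-\bar g_{kc}\circ\widehat\Phi_k)(X_k)\big].
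$$

For $j\ne c$, Lemma 1 bounds this by $Ch^{s+1}+C\Lambda^{2s+1}h^s$. Passing to sample averages adds at most $C\varepsilon$, by (10). All these bounds are $o(\delta)$. ∎

## Appendix C. Proof of Theorem 3

Work on $\mathcal T_0\cap\mathcal T_1$. By Lemma 8(2), the arrows are acyclic, so $\prec$ exists. Fix $c$ and write $\bar g_k=\bar g_{kc}$.

**Step I: every sparse approximate solution is accurate.** Suppose $\gamma$ has at most $K$ nonzero components and $\max_{j\ne c}\|R_{jc}(\gamma)\|\le\tau$. Put $e_k=\gamma_k-\bar g_k$ and $e^\ast=\max_k\|e_k\|$.

At most $2K$ of the $e_k$ are nonzero, and $\|\sum_k\widehat T_{jk}e_k\|\le\tau+\delta$ for every $j\ne c$. If $k\prec j$, then $j\not\Rightarrow k$. Parts 1 and 3 of Lemma 8 therefore give

$$
\|e_j\|\le\Lambda\big(\tau+\delta+8Kr^2h^{s-1}e^\ast\big)+\Lambda^2\sum_{k\succ j}\|e_k\| .
$$

Backward induction over the nonzero components yields

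$$
e^\ast\le\Lambda(1+\Lambda^2)^{2K}\big(\tau+\delta+8Kr^2h^{s-1}e^\ast\big).
$$

Since $s>1$ and $\Lambda=h^{-o(1)}$, the coefficient of $e^\ast$ on the right tends to zero. Hence

$$
e^\ast\le\Lambda^{4K+2}(\tau+\delta). \tag{11}
$$

**Step II: one sweep finds such a solution.** The $K+1$ intervals $(\delta A^{2i},\delta A^{2i+2}]$, $0\le i\le K$, are disjoint. One of them contains none of the norms $\|\bar g_k\|$. Fix this $i$ and set $\lambda=\delta A^{2i}$. Call $k$ *strong* if $\|\bar g_k\|>\lambda A^2$. Every other node has $\|\bar g_k\|\le\lambda$.

We show by induction that sweep $i$ selects exactly the strong nodes. During the sweep, define

$$
w=(K+2)\lambda+\sum_{k\text{ selected}}\|\gamma_k-\bar g_k\|.
$$

We also show that each selection multiplies $w$ by at most $1+\Lambda^2$. As there are at most $K$ strong nodes, this ensures throughout that

$$
\Lambda w\le\Lambda(K+2)(1+\Lambda^2)^K\lambda\le\lambda A/2. \tag{12}
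$$

When $j$ is visited, $R_{jc}(\gamma)=\widehat T_{jj}\bar g_j+\eta_j$, where

$$
\eta_j=R_{jc}(\bar g_c)+\sum_{k\prec j}\widehat T_{jk}\bar g_k+\sum_{k\succ j}\widehat T_{jk}(\bar g_k-\gamma_k).
$$

By parts 3 and 4 of Lemma 8, the first two terms each have norm at most $\delta$. By the induction hypothesis, the parents already skipped have total norm at most $K\lambda$. Thus $\|\eta_j\|\le\Lambda w$.

If $j$ is not strong, the residual has norm at most $\Lambda\lambda+\lambda A/2\le\lambda A$, so $j$ is skipped. If $j$ is strong, the residual has norm at least $\lambda A^2/\Lambda-\lambda A/2>\lambda A$, so $j$ is selected. In that case

$$
\|\gamma_j-\bar g_j\|=\|\widehat T_{jj}^{-1}\eta_j\|\le\Lambda^2w,
$$

which completes the induction.

This sweep is therefore completed. At its end, $\sum_k\|\gamma_k-\bar g_k\|\le w$. By (12),

$$
\max_{j\ne c}\|R_{jc}(\gamma)\|\le\delta+\Lambda w\le\delta A^{2K+1}.
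$$

**Step III: conclusion.** The sweep chosen by the algorithm has a maximal residual no larger than this. By (11) and Lemma 8(4), its output satisfies

$$
\max_k\|\gamma_k\circ\widehat\Phi_k-f_{kc}\|\le2\Lambda^{4K+2}A^{2K+1}\delta+\delta\le\Delta/2 .
$$

Thresholding at $\Delta/2$ removes every non-edge. It removes a true edge only if that edge has norm at most $\Delta$. Both conclusions follow, and Lemma 7 gives the probability. ∎

## Appendix D. Proof of Theorem 4

We construct a bounded confounder that imitates a causal effect of size $h^s\Gamma^c$. Let

$$
t=\sqrt{2\ell},\qquad d_0=\Big\lfloor\frac{\ell}{100\log\ell}\Big\rfloor,\qquad \xi=\Big(\frac{4d_0}\ell\Big)^{d_0/4},\qquad \alpha=h^s\xi^{-2}.
$$

By (1), $\log(1/\xi)\asymp\log\Gamma$. In particular, $\xi e^{O(\sqrt\ell)}\to0$.

Put $z=1-x^2/t^2$ and $Q(x)=\alpha z^{d_0}$. Applying $y^k\le k^ke^y$ with $y=\ell|z|/4$ gives, for large $N$,

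$$
\alpha|z|^{d_0-i}\le\xi h^se^{\ell|z|/4}\qquad(0\le i\le r). \tag{13}
$$

**Step I: the confounder.** Let $X=V+Z$, where $V$ is uniform on $[-1,1]$ and $Z$ is an independent standard Gaussian. Let $\omega$ be the probability density on $[-1,1]$ proportional to $(1-v^2)^{2d_0}$. Define

$$
\nu(v)=2e^{v^2/2}\,[Q(-\partial_v)\omega](v).
$$

The derivatives of $\omega$ of order below $2d_0$ vanish at $\pm1$. Integration by parts therefore gives

$$
\mu(x):=\mathbb E[\nu(V)\mid X=x]=Q(x)\frac{\Omega_1(x)}{\Omega_0(x)},
$$

where

$$
\Omega_1(x)=\int_{-1}^1\omega(v)e^{xv}dv,\qquad \Omega_0(x)=\frac12\int_{-1}^1e^{xv-v^2/2}dv .
$$

Both functions lie between $e^{-|x|-1/2}$ and $e^{|x|}$, and each dominates the absolute values of its own derivatives. Hence $|(\Omega_1/\Omega_0)^{(i)}(x)|\le C_ie^{2|x|}$. Also $\mu(0)\ge\alpha$.

The polynomial $\omega$ has degree $4d_0$ and norm at most $d_0+1$ on $[-1,1]$. By Markov's inequality,

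$$
\|\mu\|\le\|\nu\|\le4\alpha(d_0+1)\big(1+(4d_0)^4/t^2\big)^{d_0}\le h^{s-1/25-o(1)}\le h^{s-1/8}. \tag{14}
$$

**Step II: the mechanism.** Let $\zeta$ be a smooth cutoff with values in $[0,1]$ and uniformly bounded derivatives up to order $r$. Take it equal to one on $[-t,t]$ and zero outside $[-t-1,t+1]$. Set $f=\mu\zeta$ and $g=f\circ\Phi^{-1}$, where $\Phi$ and $\pi$ are the distribution function and density of $X$. Then $\|f\|\ge\alpha$, and $g$ vanishes near $0$ and $1$.

For $|x|\le t+1$ we have $\ell z\ge-O(\sqrt\ell)$, so $\ell|z|/4\le s\ell z+O(\sqrt\ell)$. Since $he^{\ell z}=e^{-x^2/2}$, the product rule and (13) give

$$
|f^{(i)}(x)|\le\xi e^{O(\sqrt\ell)}e^{-sx^2/2}\qquad(0\le i\le r).
$$

On the same range, (5) shows that $\pi(x)$ and $\min\{\Phi(x),1-\Phi(x)\}$ both equal $e^{-x^2/2+O(\sqrt\ell)}$. Moreover, $|\pi^{(i)}(x)|\le C_i(1+|x|)^i\pi(x)$. From $g^{(i)}\circ\Phi=(\pi^{-1}\partial_x)^if$ we obtain

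$$
|g^{(i)}(u)|\le\xi e^{O(\sqrt\ell)}\min(u,1-u)^{s-i}\qquad(0\le i\le r).
$$

Integrating the bound for $i=r$ controls the Hölder seminorm. Thus $\|g\|_{(s)}\to0$.

**Step III: the two laws are close.** With an independent standard Gaussian $Z'$, consider the models

$$
P_{\rm cause}:\ Y=f(X)+Z',\qquad\qquad P_{\rm conf}:\ Y=\nu(V)+Z'.
$$

For large $N$, both satisfy Assumptions 1–3 with $q=2$, $B=2$ and $K=1$.

Let $V'$ be a conditionally independent copy of $V$ given $X$. The formula for the chi-squared divergence of a Gaussian mixture gives

$$
\chi^2(P_{\rm conf}\,\|\,P_{\rm cause})
=\mathbb E\,e^{(\nu(V)-f(X))(\nu(V')-f(X))}-1
\le\mathbb E(\mu-f)^2(X)+16\|\nu\|^4 .
$$

Here we used $e^y\le1+y+y^2$ for $|y|\le1$. By (14) and $s>1$, the last term is $o(h^{2s+1})$.

For $|x|>t$ we have $\ell|z|=x^2/2-\ell$. Using (13) and $\pi(x)\le e^{-x^2/2+|x|}$,

$$
\mathbb E(\mu-f)^2(X)\le C\xi^2h^{2s+1/2}\int_{|x|>t}e^{-x^2/4+5|x|}dx\le\xi^2e^{O(\sqrt\ell)}h^{2s+1}.
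$$

Since $h^{2s+1}=1/N$, it follows that $\mathrm{KL}(P_{\rm conf}\|P_{\rm cause})=o(1/N)$.

**Step IV: many pairs.** Let $J=\lfloor p/2\rfloor\ge2$. In model $0$, the pairs $(X_{2i-1},X_{2i})$, $i\le J$, are independent copies of $P_{\rm cause}$. Any remaining variable is an independent standard Gaussian. In model $i$, the $i$th pair follows $P_{\rm conf}$ instead.

The mechanisms of any two of these models differ by at least $\alpha$. For $2n$ observations, the divergence of each model from model $0$ is $o(n/N)=o(\log J)$.

We apply Theorem 2.5 of Tsybakov (2009). It states that if $J+1$ hypotheses are $\alpha$-separated, and their average divergence from hypothesis $0$ is at most $\eta\log J$ with $0<\eta<1/8$, then every estimator has error at least $\alpha/2$ under some hypothesis with probability at least

$$
\frac{\sqrt J}{1+\sqrt J}\Big(1-2\eta-\sqrt{\frac{2\eta}{\log J}}\Big).
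$$

Here $\eta\to0$, so this exceeds $1/2$ for large $N$. Finally, $\alpha/2\ge h^s\Gamma^c$ for some $c=c(s)>0$. ∎

## Appendix E. Proof of Theorem 5

Work on $\mathcal T_0\cap\mathcal T_1$. Part 1 is Lemma 8(2).

For part 2, let $j\to c$ be an edge. Suppose $j$ has no arrow to $c$ or to any other parent of $c$. Then parts 3 and 4 of Lemma 8 give

$$
\|\widehat T_{jj}\bar g_{jc}\|\le\|R_{jc}(\bar g_c)\|+\|\widehat b_{jc}\|+\sum_{k\ne j,c}\|\widehat T_{jk}\bar g_{kc}\|\le2\delta .
$$

Hence $\|f_{jc}\|\le2\Lambda\delta+\delta\le3\Lambda\delta$, contrary to the hypothesis.

So every parent of $c$ has an arrow to $c$ or to another parent of $c$. The arrows are acyclic, so following them leads to $c$. Their transitive closure therefore contains $E^\star$. By part 1, it equals the ancestor relation. ∎
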